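# The Bouncy Particle Sampler as a Square Root of the Slice Sampler and Dimension-Free Asymptotic Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, the Bouncy Particle Sampler (BPS) with a refreshment rate of order one estimates some expectations quickly and others, such as that of the log-density, slowly. Deligiannidis, Paulin, Bouchard-Côté and Doucet conjectured that the slow functions form a low-dimensional subspace. We prove this for every strongly log-concave target with bounded Hessian. We first show that BPS, observed at its refreshment times, dominates the ideal slice sampler up to a dimension-free factor. As a result, every square integrable function orthogonal to the functions of the log-density has a dimension-free asymptotic variance. We then show that, on its slow modes, BPS is asymptotically the square root of the slice sampler, in operator norm and uniformly in time. This determines the leading term of the asymptotic variance of every slow function. Finally, resampling the radius at each refreshment removes the slow modes and gives a dimension-free spectral gap.

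**Keywords:** Bouncy particle sampler; Slice sampling; Asymptotic variance; Adiabatic invariant; Hypocoercivity.

## 1 Introduction

Suppose that expectations under a density proportional to $e^{-U}$ on $\mathbb R^d$ are to be estimated by Markov chain Monte Carlo. The Bouncy Particle Sampler (BPS) [18, 8] does this with a particle that moves in straight lines, bounces off the level sets of $U$ at random times, and has its velocity refreshed at a constant rate $\lambda$. With Gaussian velocities and a well-conditioned target, there are of order $\sqrt d$ bounces per unit time. The cost of the algorithm therefore depends on how much time one effective sample takes.

The literature gives two different answers; see [4] for a survey. Bierkens, Kamatani and Roberts [5] obtained diffusive scaling limits for the standard Gaussian target, in a regime corresponding to $\lambda\asymp\sqrt d$; see also [20]. These limits indicate a cost of order $d$ events. The $L^2$ rates of Andrieu et al. [2] and Lu and Wang [14] give the same order for smooth, strongly log-concave targets. Up to logarithms, so do the entropy bounds of Lu and Luo [13].

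In contrast, Deligiannidis, Paulin, Bouchard-Côté and Doucet [11] keep $\lambda$ of order one and relate one coordinate of BPS to Randomized Hamiltonian Monte Carlo (RHMC), whose convergence rate is dimension-free. This suggests a cost of order $\sqrt d$ events. Their simulations show this cost for five of seven test functions, the exceptions being the radius and the log-density. They conjectured that the functions which behave like the log-density form a low-dimensional subspace of $L^2$. A weak limit on bounded time intervals does not control asymptotic variances, and the known $L^2$ rates only describe the worst function. Neither method addresses the conjecture.

In the present paper we prove the conjecture and identify the dynamics on the slow subspace. We assume only upper and lower bounds on the Hessian of $U$. Both results come from a comparison with the ideal slice sampler [16], which draws exact uniform samples from the sublevel sets of $U$.

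We first show that the Dirichlet form of BPS at its refreshment times dominates that of the slice sampler. Hence, for all functions orthogonal to the functions of $U$, BPS satisfies the variance bound that [14] gives for RHMC. The constant is universal once $d$ exceeds the fifth power of the condition number. For these functions, this improves on the known bound for BPS by a factor $d$ at the same refreshment rate, and by a factor $\sqrt d$ when that bound is optimised over $\lambda$.

The second part of the paper shows that the comparison is sharp. After a transient of dimension-free length, two refreshments of BPS have the same effect as one step of the slice sampler. This is a quantitative scaling limit for the whole position process, and it holds uniformly over observables and over time.

A different link between the two algorithms appears in Vanetti et al. [21]: in fixed dimension, a reflective slice sampler converges to BPS as its step size vanishes. That result does not involve the ideal sampler. The spectral gap of the ideal sampler was studied by Natarovskii, Rudolf and Sprungk [15].

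Our proof starts from the test functions used in $L^2$ hypocoercivity [12, 2, 14], which are linear in the velocity. We localise them to energy windows of width one and transport the windows along an adiabatic invariant. Averaging over the velocity normal to the level sets, and the resulting conservation laws, appear in the limit theorems of [6, 1]. Here we need such a conservation law as an operator inequality, uniformly in the dimension and without third derivatives of $U$.

Section 2 gives the definitions and results. Sections 3–5 contain the proofs, and Appendix A collects auxiliary facts about the two samplers.

## 2 Main results

### 2.1 Notation

Let $t_\pm=\max\{\pm t,0\}$. We write $(\cdot,\cdot)$ for the Euclidean inner product and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. The target is $\bar\pi\propto e^{-U}$, and $\pi=\bar\pi\otimes N(0,I_d)$. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We regard $L^2(\bar\pi)$ as a subspace of $L^2(\pi)$, and $L^2_0$ denotes centred functions.

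The operator $Q$ integrates out the velocity, and $\Pi$ is the conditional expectation given $U(x)$. For a reversible Markov operator $P$ we put $\mathcal E_P(G)=\langle G,(1-P)G\rangle$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

The following assumption is in force throughout.

**Assumption 1.** The potential $U\in C^2(\mathbb R^d)$ satisfies $mI_d\preceq\nabla^2U\preceq MI_d$ with $0<m\le M$, and its minimum is $U(0)=0$.

We set
$$\kappa=\frac Mm,\qquad \Lambda=\frac{\lambda}{\sqrt m}+\frac{\sqrt m}{\lambda},\qquad \varepsilon=\Big(\frac{\kappa^5}{d}\Big)^{1/4},\qquad \Gamma=\begin{cases}1,&d\ge\kappa^5,\\ \kappa^2,&d<\kappa^5.\end{cases}$$

### 2.2 The Bouncy Particle Sampler

Let $\mathfrak Rg(x,v)$ be the value of $g$ after reflecting $v$ in the hyperplane orthogonal to $\nabla U(x)$. BPS has generator
$$\mathcal A=\mathcal T+\lambda(Q-1),\qquad \mathcal Tg=(v,\nabla_xg)+(v,\nabla U)_+(\mathfrak Rg-g).$$
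Thus velocities are refreshed independently, as in [8] and in the experiments of [11].

By [14, Theorem 1], the semigroup of BPS decays exponentially on $L^2_0(\pi)$. The asymptotic variance of the stationary time averages of $f\in L_0^2(\pi)$ is therefore
$$\sigma^2(f)=2\langle f,(-\mathcal A)^{-1}f\rangle .$$
One effective sample takes time $\sigma^2(f)/\|f\|^2$. The expected number of bounces per unit time is at most $\sqrt{Md}$ [11, Proposition 2].

The positions at the refreshment times form a Markov chain with operator
$$K=Q\,\lambda(\lambda-\mathcal T)^{-1}\quad\text{on }L^2(\bar\pi).$$
This operator is self-adjoint and $0\le K\le1$; see Lemma A.1.

### 2.3 The slice sampler

From $x$, the ideal slice sampler draws a level $E=U(x)+\mathrm{Exp}(1)$ and then a uniform point of $\{U\le E\}$. Its operator $S$ is self-adjoint, with $0\le S\le1$ and $S=S\Pi$.

Let $\nu$ and $w$ be the stationary densities of $U$ and $E$. For $f\in L_0^2(\pi)$ define
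$$\Theta(f)=\int_0^\infty\frac{\pi(f\,\mathbf 1_{\{U\le u\}})^2}{w(u)}\,\mathrm du .$$
This quantity depends only on $\Pi f$, and $\Theta(f)\le d\,\|\Pi f\|^2$ by Lemma A.2.

### 2.4 Main results

#### 2.4.1 Dimension-free asymptotic variances

**Theorem 1.** *For all $d\ge1$, $\lambda>0$ and $G\in L^2(\bar\pi)$,*
$$\mathcal E_S(G)\le C\,\Gamma\Big(1+\frac{\lambda^2}{m}\Big)\mathcal E_K(G).\tag{2.1}$$
*Moreover, for every $f\in L_0^2(\pi)$,*
$$\sigma^2(f)\le C\,\Gamma\Big(\frac1\lambda+\frac\lambda m\Big)\big(\|f\|^2+\Theta(f)\big).\tag{2.2}$$

For $\lambda=\sqrt m$ and $d\ge\kappa^5$, any $f$ with $\Theta(f)\lesssim\|f\|^2$ therefore needs $O(\sqrt{\kappa d})$ events per effective sample. This includes every $f$ with $\Pi f=0$. No regularity of $f$ is required, and $f$ may depend on all the coordinates.

#### 2.4.2 BPS as a square root of the slice sampler

**Theorem 2.** *There is a universal $c_0>0$ such that the following hold whenever $\delta:=\Lambda\varepsilon\le c_0$.*

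(i) *For every $N\ge1$, in operator norm on $L^2(\bar\pi)$,*
$$\|K^N-S^{N/2}\|\le\exp\Big(-\frac{cN}{1+\lambda^2/m}\Big)+C\delta .$$

(ii) *For every $f\in L_0^2(\bar\pi)$,*
$$\big|\lambda\sigma^2(f)-4\Theta(f)\big|\le C\delta\,\Theta(f)+C\Big(1+\frac{\lambda^2}m\Big)\|f\|^2 .$$

(iii) $\mathcal E_K\le C\,\mathcal E_S$.

For fixed $m,M,\lambda$ we have $\delta=O(d^{-1/4})$. If $\Pi f=0$, then $S^{N/2}f=0$. In that case (i) says that $K^Nf$ decays at a dimension-free exponential rate, down to an error that vanishes with the dimension.

The next statement is a quantitative form of the conjecture of [11].

**Corollary 3.** *For each $1\le j\le d$ there is a space $\mathcal V_j$ of functions of $U$, containing the constants and of dimension at most $j$, such that for all $\lambda>0$ and all $f\in L^2(\pi)$ orthogonal to $\mathcal V_j$,*
$$\sigma^2(f)\le C\,\Gamma\Big(\frac1\lambda+\frac\lambda m\Big)\frac dj\,\|f\|^2 .$$
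*Conversely, if $\delta\le c_0$, then for every subspace of dimension $j$ there is a unit vector $f\in L^2_0(\bar\pi)$ orthogonal to it with $\lambda\sigma^2(f)\ge cd/(\kappa j)-2$.*

Thus, for fixed $m,M,\lambda$, the number of modes with autocorrelation time of order $d$ is bounded independently of $d$. After at most $d$ modes are removed, every autocorrelation time is $O(1)$.

Since the slow modes are few, they have little effect when many expectations are estimated together.

**Corollary 4.** *Let $f_1,\dots,f_l\in L_0^2(\bar\pi)$ satisfy $\|\sum_it_if_i\|_{L^4(\bar\pi)}\le B|t|$ for all $t\in\mathbb R^l$. Then*
$$\sum_{i=1}^l\sigma^2(f_i)\le C\,\Gamma\Big(\frac1\lambda+\frac\lambda m\Big)(l+d)B^2 .$$

For the centred coordinates we can take $B=C/\sqrt m$. At $\lambda=\sqrt m$, the asymptotic variance per coordinate of the estimated mean vector is then at most $C\Gamma m^{-3/2}$.

**Sketch of proof.** Let $z$ be the component of $v$ along $\nabla U$. Between events,
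$$\dot U=|\nabla U|z,\qquad \dot z\approx\Delta U/|\nabla U|.$$
At typical points $\Delta U\approx|\nabla U|^2$, so $U-z^2/2$ is almost conserved. It is also unchanged by bounces, which send $z$ to $-z$.

The variable $z$ equilibrates between refreshments. Hence each step of $K$ changes $U$ by $z_{\rm new}^2/2-z_{\rm old}^2/2$, a difference of two independent Gamma$(1/2)$ variables. A slice step changes $U$ by approximately a difference of two exponential variables, and an exponential is the sum of two Gamma$(1/2)$ variables. This explains the square root.

For Theorem 1 we must show that BPS mixes inside each energy window of width one. These windows are strongly log-concave, but differentiating a window along the flow costs a factor $|\nabla U|\asymp\sqrt d$. We avoid this loss by localising in $U-z^2/2$ instead of $U$. The main remaining error is odd in $z$, so it is damped by the bounces.

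#### 2.4.3 Removing the slow modes

Let $R$ be the one-dimensional Gibbs update that resamples $|x|$ given $x/|x|$. Radial moves have been used with other samplers in [19, 17].

**Proposition 5.** *The reversible chain $RKR$ has spectral gap at least $c/\big(\kappa\Gamma(1+\lambda^2/m)\big)$.*

With $\lambda=\sqrt m$ and $d\ge\kappa^5$, one relaxation time on all of $L^2(\bar\pi)$ then costs $O(\kappa^{3/2}\sqrt d)$ bounces and $O(\kappa)$ radial updates.

**Remark 1.** As in [11], we count events and not the overhead of simulating them. The results concern stationary or warm starts, and we do not claim that the powers of $\kappa$ or the rate $d^{-1/4}$ are optimal. For the query complexity of other algorithms built on BPS, see [9].

### 2.5 Asymptotic variances for different functions

The experiments in [11] use the standard Gaussian target, and we consider their choice $\lambda=1$. Our results account for all seven test functions, taken here to be centred.

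- The functions $x_1$, $\sum_ix_i$, $\sum_i\sin(x_i+x_{i+1})$ and $x_1x_2$ have $\Theta=0$ by symmetry, and $\Theta(x_1^2-1)=1$. Each needs $O(\sqrt d)$ events per effective sample.
- The log-density has $\Theta(U-d/2)=d^2/4$, so its asymptotic variance is $(1+o(1))d^2$. It needs of order $d^{3/2}$ events per effective sample, and so does the radius. The exponent estimated from simulations in [11] was $4/3$.

In general, $\Theta(f)\ge\operatorname{Cov}(f,U)^2$ by the Cauchy–Schwarz inequality. Consider an i.i.d. target in which each coordinate is correlated with its potential. The centred version of $d^{-1/2}\sum_ix_i$ then has asymptotic variance of order $d$, although after a rotation it is a single coordinate. So depending on few coordinates does not by itself make a function fast.

## 3 Proof of the Comparison Result – Theorem 1

### 3.1 Preliminaries

By rescaling space and time, we assume in all proofs that $m=1$ and $M=\kappa$. For $x\ne0$ put
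$$H=\nabla^2U,\quad\rho=|\nabla U|,\quad n=\frac{\nabla U}\rho,\quad y=(x,\nabla U)^{1/2},\quad z=(v,n),\quad v^\perp=v-zn .$$
Since $\nabla U(x)=\int_0^1H(tx)x\,\mathrm dt$, we have
$$|x|\le y\le\rho\le\sqrt\kappa\,y\le\kappa|x|,\qquad|\nabla\rho|,\ |\nabla y|\le\kappa,\qquad\nabla n=(I_d-nn^T)H/\rho.\tag{3.1}$$
A dot denotes the derivative $(v,\nabla_x)$. Thus $\dot U=\rho z$ and
$$\dot z=(v^\perp,Hv)/\rho,\qquad Q\dot z=\operatorname{div}n,\qquad Q(\dot z-\operatorname{div}n)^2\le2\kappa^2d/\rho^2.\tag{3.2}$$

The words *even* and *odd* refer to the reflection $z\mapsto-z$, and $g=g^{\rm e}+g^{\rm o}$ is the corresponding decomposition. The formal adjoint of $\mathcal T$ is
$$\mathcal T^\dagger\phi=-\dot\phi+\rho z_-(\mathfrak R\phi-\phi).$$
By Lemma A.1, for $g\in\operatorname{Dom}(\mathcal T)$ and all the test functions $\phi$ used below,
$$\langle\mathcal Tg,\phi\rangle=\langle g,\mathcal T^\dagger\phi\rangle,\qquad\int\rho|z|(g^{\rm o})^2\,\mathrm d\pi\le-\langle g,\mathcal Tg\rangle.\tag{3.3}$$

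Fix any $g\in\operatorname{Dom}(\mathcal T)$ and $G\in L^2(\bar\pi)$, and set
$$D=(g-G)^2+\rho|z|(g^{\rm o})^2+(\mathcal Tg)^2,\qquad\mathcal D=\pi(D).$$
Theorem 1 will follow from the inequality
$$\mathcal E_S(G)\lesssim\Gamma\,\mathcal D.\tag{3.4}$$

We use three standard facts about a probability measure $\mu\propto e^{-W}$ with $W\in C^2$. The first is Bochner's identity: for compactly supported Lipschitz vector fields $Y$, integration by parts gives
$$\int\big(\operatorname{div}Y-(\nabla W,Y)\big)^2\mathrm d\mu=\int\big[\operatorname{Tr}\big((\nabla Y)^2\big)+(Y,\nabla^2W\,Y)\big]\mathrm d\mu.\tag{3.5}$$
Second, the functions $-\Delta h+(\nabla W,\nabla h)$ with $h\in C_c^2$ are dense in $L_0^2(\mu)$ [10].

Third, if $\nabla^2W\succeq\frac34I_d$, then $\mu$ satisfies a log-Sobolev inequality and Gaussian concentration with universal constants [3, Chapter 5]. Put $y_0=\mu(y^2)^{1/2}$. As $y$ is $\kappa$-Lipschitz, $F=c(y-y_0)^2/\kappa^2$ satisfies $\mu(e^F)\le C$. The entropy inequality $\mu(\eta^2F)\le\operatorname{Ent}_\mu(\eta^2)+\mu(\eta^2)\log\mu(e^F)$ then gives
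$$\int(y-y_0)^2\eta^2\,\mathrm d\mu\lesssim\kappa^2\int(|\nabla\eta|^2+\eta^2)\,\mathrm d\mu.\tag{3.6}$$

### 3.2 Energy windows

In this subsection and the next, assume $d\ge8\kappa^2$. Define
$$\ell(s)=\tfrac14\sqrt{1+s^2},\qquad q=e^{-\ell},\qquad p(s)=(1+s^2)^{-3/4}.$$
Then $|\ell'|\le\frac14$, $\ell''=p^2/4$ and $|p'|\le p\le1$.

Fix $E\in\mathbb R$. Unless another argument is shown, these functions are evaluated at $s=U(x)-E$. Put
$$Z_E=\bar\pi(q),\qquad\mu=\mu_E=q\bar\pi/Z_E,\qquad\mathcal D_E=\pi(qp^{-2}D).$$
Both $\int\mathcal D_E\,\mathrm dE$ and $\sum_{E\in\mathbb Z}\mathcal D_E$ are at most $C\mathcal D$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu\otimes N(0,I_d))$.

The potential $W=U+\ell$ of $\mu$ satisfies
$$\nabla W=(1+\ell')\nabla U,\qquad\nabla^2W=(1+\ell')H+\tfrac14p^2\rho^2nn^T\succeq\tfrac34I_d.\tag{3.7}$$
Define the temperature of the window by $\theta=\mu(y^2)/d$. Since $\mu((x,\nabla W))=d$, we have $\frac45\le\theta\le\frac43$. The adiabatic invariant is
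$$I=U-E-\theta z^2/2,\qquad\text{with}\qquad\dot I=zJ,\qquad J:=\rho-\theta\dot z .$$

Each of the two terms of $J$ is typically of order $\sqrt d$. Part (c) of the next lemma expresses their cancellation.

**Lemma 1.** *Let $\eta(x)$ be bounded and locally Lipschitz on $\mathbb R^d\setminus\{0\}$. Then*

(a) $\big\|\eta/|x|\big\|_\mu\lesssim d^{-1}\|\nabla\eta\|_\mu+\sqrt{\kappa/d}\,\|\eta\|_\mu$;

(b) $\|\dot z\eta\|_\mu\lesssim\|\nabla\eta\|_\mu+\|\rho\eta\|_\mu$;

(c) $\big\|J\eta/\sqrt{1+\rho}\big\|_\mu\lesssim(1+\varepsilon)\|\nabla\eta\|_\mu+\varepsilon\|\eta\|_\mu$.

*Proof.* Since $d\ge3$, cutting off at zero and infinity reduces the proof to $\eta$ with compact support in $\mathbb R^d\setminus\{0\}$. Integrating the divergence of $\eta^2e^{-W}x/|x|^2$ gives the Hardy inequality
$$\int\Big(d-2-\tfrac54y^2\Big)\frac{\eta^2}{|x|^2}\,\mathrm d\mu\le2\|\nabla\eta\|_\mu\big\|\eta/|x|\big\|_\mu .$$
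Using $y^2\le\kappa|x|^2$ we obtain (a). Using $y^2\le\rho|x|$ we obtain
$$d\,\big\|\eta/|x|\big\|_\mu\lesssim\|\nabla\eta\|_\mu+\|\rho\eta\|_\mu.\tag{3.8}$$
If $\eta$ vanishes on $\{y^2>d/2\}$, the same inequality gives
$$d\,\big\|\eta/|x|\big\|_\mu\lesssim\|\nabla\eta\|_\mu.\tag{3.9}$$

For (b), apply (3.5) to $\eta n$. The left side is the squared norm of
$$\eta\operatorname{div}n+(n,\nabla\eta)-(1+\ell')\rho\eta.$$
On the right, $|\nabla n|\le\kappa\sqrt d/\rho\le d/|x|$ and $(n,\nabla^2W\,n)\lesssim\kappa+\rho^2\lesssim\rho^2+d^2/|x|^2$. Hence
$$\|\eta\operatorname{div}n\|_\mu\lesssim\|\nabla\eta\|_\mu+\|\rho\eta\|_\mu+d\,\big\|\eta/|x|\big\|_\mu .$$
Now (b) follows from (3.2) and (3.8).

For (c), use a cutoff in $y$ to write $\eta=\eta_0+\eta_1$, with $\eta_0$ supported in $\{y^2\le d/2\}$ and $\eta_1$ in $\{y^2\ge d/4\}$. We can arrange that
$$|\eta_i|\le|\eta|,\qquad|\nabla\eta_i|\lesssim|\nabla\eta|+\kappa d^{-1/2}|\eta|.$$
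Note that $\kappa d^{-1/2}\le\min\{1,\varepsilon\}$.

*The inner part.* Let $\zeta=\eta_0/\sqrt{1+\rho}$. On its support $\rho|x|^2\le\sqrt\kappa\,y^3\le d^2$. Therefore
$$|\rho\zeta|\le d|\eta_0|/|x|,\qquad|\nabla\zeta|\le|\nabla\eta_0|+\kappa|\eta_0|/|x|.$$
By (b) and (3.9), $\|J\zeta\|_\mu\lesssim\|\nabla\eta_0\|_\mu$.

*The outer part.* On the support of $\eta_1$ we have $\rho\ge y\ge\sqrt d/2$. Put $\beta=\rho/y^2$ and $Y=n-\beta x$. This field is tangent to the level sets of $U$. On that support, (3.1) gives
$$|Y|\le\sqrt\kappa,\qquad\beta\lesssim\sqrt{\kappa/d},\qquad|x||\nabla\beta|\le3\kappa^{3/2}/y\lesssim\kappa,\qquad|\nabla Y|\lesssim\kappa .$$
Apply (3.5) to $\eta_1Y$. By tangency, $(\nabla W,Y)=0$ and the rank-one term in (3.7) does not contribute. Hence
$$\|\eta_1\operatorname{div}Y\|_\mu\lesssim\kappa\big(\|\nabla\eta_1\|_\mu+\|\eta_1\|_\mu\big).$$
As $y_0^2=\theta d$, we can write
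$$J=\beta(y^2-y_0^2)-\theta\operatorname{div}Y-\theta(x,\nabla\beta)-\theta(\dot z-\operatorname{div}n).$$
The last two terms have norm $O(\kappa)$ as functions of $v$. For the first, $y_0\lesssim y$ gives
$$\beta^2(y^2-y_0^2)^2/\rho\lesssim\beta(y-y_0)^2\lesssim\sqrt{\kappa/d}\,(y-y_0)^2 .$$
Together with (3.6), these bounds yield
$$\big\|J\eta_1/\sqrt{1+\rho}\big\|_\mu^2\lesssim\kappa^{5/2}d^{-1/2}\big(\|\nabla\eta_1\|_\mu^2+\|\eta_1\|_\mu^2\big).$$
Since $\kappa^{5/2}d^{-1/2}=\varepsilon^2$, this proves (c). ∎

Call a function $b(x,v)$ a *weight* if $|b|\lesssim q\,e^{z^2/5}$. Since $\theta\le\frac43$,
$$q(I)\le q\,e^{\theta z^2/8}\le q\,e^{z^2/6}.\tag{3.10}$$
So the product of $q(I)$ and any fixed polynomial in $|z|$ is a weight.

**Lemma 2.** *Let $b$ be a weight, and let $X(x,v)$ be a polynomial in $v$ of degree at most three.*

(i) $|\langle bX,g-G\rangle|+|\langle bX,\mathcal Tg\rangle|\lesssim(Z_E\mathcal D_E)^{1/2}\|pX\|_\mu$.

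(ii) *If $bzX$ is odd, then* $|\langle bzX,g\rangle|\lesssim(Z_E\mathcal D_E)^{1/2}\big\|X/\sqrt{1+\rho}\big\|_\mu$.

(iii) *Suppose that $b$ and $X$ are even, $X$ has degree at most one, and $QX^2\le\eta^2$ with $\eta$ as in Lemma 1. Then*
$$|\langle bzJX,g-G\rangle|\lesssim(Z_E\mathcal D_E)^{1/2}\big[(1+\varepsilon)\|\nabla\eta\|_\mu+\varepsilon\|\eta\|_\mu\big].$$

*Proof.* The Gaussian $L^r$ norms, $2\le r<\infty$, of a polynomial of bounded degree are comparable with dimension-free constants. As $2/5<1/2$, Hölder's inequality gives
$$Q\big[(1+z^2)b^2X^2\big]\lesssim q^2\,QX^2.$$
Part (i) follows by the Cauchy–Schwarz inequality.

In (ii) we may replace $g$ by $g^{\rm o}=(g-G)^{\rm o}$. Apply the Cauchy–Schwarz inequality, using
$$\int q(1+\rho|z|)(g^{\rm o})^2\,\mathrm d\pi\le\mathcal D_E,\qquad\frac{z^2}{1+\rho|z|}\le\frac{1+z^2}{1+\rho}.$$

For (iii), write $J=J^{\rm e}+J^{\rm o}$. The function $bzJ^{\rm e}X$ is odd, hence orthogonal to $G$, and $Q(J^{\rm e}X)^2\lesssim\eta^2QJ^2$. It is controlled by (ii) and Lemma 1(c).

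By (3.2), $J^{\rm o}=-\theta z(v^\perp,Hn)/\rho$, so $Q(J^{\rm o}X)^2\lesssim\kappa^2\eta^2/|x|^2$. This term is controlled by (i) and Lemma 1(a), because $\kappa^{3/2}d^{-1/2}\le\varepsilon$. ∎

### 3.3 Mixing inside a window

**Proposition 6.** *For every $E\in\mathbb R$, we have $Z_E\operatorname{Var}_{\mu_E}(G)\lesssim(1+\varepsilon^2)\mathcal D_E$.*

*Proof.* Take $h\in C_c^2(\mathbb R^d)$ and put
$$\xi=\nabla h,\qquad\xi_n=(\xi,n),\qquad f=-\Delta h+(\nabla W,\xi).$$
By (3.5) and (3.7),
$$\|\nabla\xi\|_\mu+\|\xi\|_\mu+\|p\rho\xi_n\|_\mu\lesssim\|f\|_\mu.\tag{3.11}$$

*The test function.* Let $\gamma$ have the Gamma$(1/2)$ law, which is the law of $z^2/2$. Define
$$\tilde q(s)=\mathbb E\,(q+\theta q')(s-\theta\gamma).$$
Then $|\tilde q|+|\tilde q'|\lesssim q$. The sum of two independent copies of $\gamma$ is exponential, so
$$\mathbb E\,\tilde q(s-\theta\gamma)=\int_0^\infty e^{-t}(q+\theta q')(s-\theta t)\,\mathrm dt=q(s).$$
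Our test function is
$$\phi=\tilde q(I)\,(v^\perp,\xi)+q\,z\xi_n .$$
Given $x$, the variables $z$ and $v^\perp$ are independent, so $Q(v\phi)=q\xi$. For $F\in C_c^\infty(\mathbb R^d)$ it follows that
$$\langle\mathcal T^\dagger\phi,F\rangle=\bar\pi\big(q\,(\xi,\nabla F)\big)=\bar\pi(qfF).$$
That is, $Q\mathcal T^\dagger\phi=qf$. By (3.3),
$$Z_E\,\mu(fG)=\langle\mathcal T^\dagger\phi,G-g\rangle+\langle\phi,\mathcal Tg\rangle.\tag{3.12}$$
Direct differentiation gives
$$\begin{aligned}-\mathcal T^\dagger\phi={}&\tilde q'(I)\,zJ\,(v^\perp,\xi)+\tilde q(I)\,(v,\nabla\xi\,v)+(q'z^2-2qz_-^2)\,\rho\xi_n\\&+\big(q-\tilde q(I)\big)z\,(v,\nabla\xi_n)+\big(q-\tilde q(I)\big)\dot z\,\xi_n .\end{aligned}\tag{3.13}$$

*The estimates.* We show that each of the five terms contributes at most $C(1+\varepsilon)(Z_E\mathcal D_E)^{1/2}\|f\|_\mu$ to (3.12). For the first, use Lemma 2(iii) with $\eta=|\xi|$, and (3.11). For the others, use Lemma 2(i) with the following bounds.

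- *Second term.* We have $Q(v,\nabla\xi\,v)^2=(\Delta h)^2+2|\nabla\xi|^2$ and $|\Delta h|\le|f|+\frac54\rho|\xi_n|$. Hence $\|p(v,\nabla\xi\,v)\|_\mu\lesssim\|f\|_\mu$.
- *Third term.* This is covered by (3.11).
- *Fourth term.* We have $|\nabla\xi_n|\le|\nabla\xi|+\kappa|\xi|/|x|$. Lemma 1(a) gives $\|\nabla\xi_n\|_\mu\lesssim(1+\varepsilon)\|f\|_\mu$.
- *Fifth term.* Apply Lemma 1(b) to $\eta=p\xi_n$, which satisfies $|\nabla\eta|\le|\nabla\xi_n|+p\rho|\xi_n|$. This gives $\|p\dot z\xi_n\|_\mu\lesssim(1+\varepsilon)\|f\|_\mu$.

Lemma 2(i) and (3.11) also bound $\langle\phi,\mathcal Tg\rangle$. We conclude that
$$Z_E\,|\mu(fG)|\lesssim(1+\varepsilon)(Z_E\mathcal D_E)^{1/2}\|f\|_\mu.$$
The functions $f$ are dense in $L_0^2(\mu)$, and the result follows. ∎

### 3.4 Proof of Theorem 1

Suppose first that $d\ge8\kappa^2$. The Dirichlet form of $S$ is the mean conditional variance given the level. Since $e^s\mathbf 1_{\{s\le0\}}\lesssim q(s)$, Proposition 6 gives
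$$\mathcal E_S(G)=\int\inf_{t\in\mathbb R}\bar\pi\big((G-t)^2e^{U-E}\mathbf 1_{\{U\le E\}}\big)\,\mathrm dE\lesssim\int Z_E\operatorname{Var}_{\mu_E}(G)\,\mathrm dE\lesssim(1+\varepsilon^2)\mathcal D .$$
In this range $1+\varepsilon^2\lesssim\Gamma$, so (3.4) holds.

If $d<8\kappa^2$, then $d\lesssim\Gamma$, and the classical test function $\phi=(v,\nabla h)$ suffices. It satisfies
$$\mathcal T^\dagger\phi=-(v,\nabla^2h\,v)+2z_-^2(\nabla U,\nabla h),\qquad Q\mathcal T^\dagger\phi=f:=-\Delta h+(\nabla U,\nabla h).$$
By (3.5) with $W=U$ and the bound $|\Delta h|\le\sqrt d\,|\nabla^2h|$, we have $\|\phi\|+\|\mathcal T^\dagger\phi\|\lesssim\sqrt d\,\|f\|$. Arguing as in (3.12) gives $\mathcal E_S(G)\le\operatorname{Var}_{\bar\pi}(G)\lesssim d\,\mathcal D$. So (3.4) holds in all cases.

To prove (2.1), take $g=\lambda(\lambda-\mathcal T)^{-1}G$. Then $\mathcal Tg=\lambda(g-G)$ and
$$\mathcal E_K(G)=\langle G,G-g\rangle=\|g-G\|^2-\lambda^{-1}\langle g,\mathcal Tg\rangle .$$
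By (3.3),
$$\mathcal D\le(1+\lambda^2)\,\mathcal E_K(G),\tag{3.14}$$
and (2.1) follows from (3.4).

To prove (2.2), take instead $g=(-\mathcal A)^{-1}f$ and $G=Qg$. Then
$$\mathcal Tg=\lambda(g-G)-f,\qquad\tfrac12\sigma^2(f)=\lambda\|g-G\|^2-\langle g,\mathcal Tg\rangle .$$
Hence $\mathcal D\lesssim\Lambda\sigma^2(f)+\|f\|^2$. Put $\Xi=\|f\|^2+\Theta(f)$. By Lemma A.2, $\langle Qf,(1-S)^{-1}Qf\rangle\le\Xi$. Therefore
$$\tfrac12\sigma^2(f)=\langle f,g-G\rangle+\langle Qf,G\rangle\le\|f\|\mathcal D^{1/2}+\big(\Xi\,\mathcal E_S(G)\big)^{1/2}\lesssim\big(\Gamma\,\Xi\,(\Lambda\sigma^2(f)+\Xi)\big)^{1/2}.$$
This implies $\sigma^2(f)\lesssim\Gamma\Lambda\,\Xi$. ∎

## 4 Proof of the Square Root Law – Theorem 2

We take $c_0$ small enough that $\varepsilon\le1$ and $d\ge160\kappa^2$. Functions of $U$ are identified with elements of $L^2(\nu)$. By Lemma A.2, on this space
$$S=(1+A)^{-1},\qquad Ak=-\tau k''-(1-\tau)k',\qquad\tau=w/\nu,\qquad\frac1d\le\tau'\le\frac{2\kappa}d .$$
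The quadratic form of $A$ is $\mathfrak a(k)=\int k'^2w\,\mathrm du$. For $0<\alpha\le\frac12$ we write $\mathcal C_\alpha$ for the interval $\{u:|w'(u)/w(u)|\le\alpha\}$.

### 4.1 Slow eigenfunctions

Let $\mathcal V$ be the spectral subspace of $A$ for $[0,\Omega]$, where $\Omega\in(0,1)$ is a small universal constant. By Lemma A.3, $\dim\mathcal V\le d$.

Put $L=d/(80\kappa)$ and $\varrho(u)=\operatorname{dist}(u,\mathcal C_{1/16})$. Since $w'/w=1/\tau-1$, the bound on $\tau'$ shows that $\{\varrho\le L+2\}\subset\mathcal C_{1/8}$.

**Lemma 3.** *If $\Omega$ is small enough, then $\int_{\{\varrho>L\}}h'^2w\lesssim d^{-3}\mathfrak a(h)$ for all $h\in\mathcal V$.*

*Proof.* We use an Agmon estimate. Let $k\in\mathcal V$ be a normalised eigenfunction with eigenvalue $\omega$, and let $\chi=\exp(\sqrt\Omega\min\{\varrho,L\})-1$. On the support of $\chi'$ we have $w\le2\nu$. Hence
$$\mathfrak a(\chi k)=\omega\|\chi k\|^2+\int\chi'^2k^2w\le5\Omega\|\chi k\|^2+4\Omega .$$
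As $\chi k$ vanishes on $\mathcal C_{1/16}$, (A.2) gives $\|\chi k\|^2\lesssim\mathfrak a(\chi k)$. For small $\Omega$ we obtain $\mathfrak a(\chi k)\le1$. Since $L\gtrsim\sqrt d$,
$$\int_{\{\varrho>L\}}k'^2w\le\big(e^{\sqrt\Omega L}-1\big)^{-2}\lesssim d^{-5}.$$
Now expand a centred $h\in\mathcal V$ in at most $d$ eigenfunctions. The claim follows from the Cauchy–Schwarz inequality and $\|h\|^2\le d\,\mathfrak a(h)$. ∎

### 4.2 A local estimate

Fix $E\in\mathcal C_{1/8}$ and use the notation of Section 3.2. Log-concavity gives $w(u)\le w(E)e^{|u-E|/8}$. Also $w(u)\ge w(E)e^{E-u}$ for $u\ge E$. Apply the identity $\int k\nu=\int(k-k')w$ to $k=q$ and to $k=q\sqrt{1+s^2}$. This shows that $Z_E\asymp w(E)$ and $\mu_E(|U-E|)\lesssim1$.

By Lemma A.2, $\theta=\mu_E(\tau(U))$. Therefore
$$|\tau(u)-\theta|\lesssim\frac\kappa d\,(1+|u-E|).\tag{4.1}$$

Let $h$ be a $C^1$ function of $s=U-E$ with $|h'|\le\mathbf 1_{[-1,1]}$. With $\gamma,\gamma'$ independent Gamma$(1/2)$ variables, define
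$$S_\theta^{1/2}h(s)=\mathbb E\,h(s+\gamma-\theta\gamma').$$
We compare this function first with $S^{1/2}h$ and then with $Kh$. Let $\mathsf m(\mathrm dt)$ be the multiple of $t^{-1/2}\mathrm dt$ on $(0,\infty)$ for which $\int(1+t)^{-1}\mathsf m(\mathrm dt)=1$.

**Lemma 4.** *There are functions $e_t$ with $|e_t|\lesssim(\kappa/d)\,q$, uniformly in $t$, such that*
$$S_\theta^{1/2}h-S^{1/2}h=\int(1+t+A)^{-1}e_t\,\mathsf m(\mathrm dt).$$
*In particular, $|\bar\pi(h-S_\theta^{1/2}h)|\lesssim(\kappa/d)Z_E$.*

*Proof.* Let $A_\theta=-\theta\partial_s^2-(1-\theta)\partial_s$ on $\mathbb R$. The Fourier symbol of $1+A_\theta$ is $(1-\mathrm i\zeta)(1+\mathrm i\theta\zeta)$, and its inverse square root is the symbol of $S_\theta^{1/2}$. Since $a^{-1/2}=\int(a+t)^{-1}\mathsf m(\mathrm dt)$ for $\operatorname{Re}a>0$, we have
$$S_\theta^{1/2}h=\int k_t\,\mathsf m(\mathrm dt),\qquad k_t=\mathcal G_t*h,$$
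where $\mathcal G_t$ is the Green function of $1+t+A_\theta$.

Let $r_+\ge1$ and $r_-\le-\frac34$ be the roots of $\theta r^2+(1-\theta)r=1+t$. Then
$$\mathcal G_t(s)=\frac{\min\{e^{r_+s},e^{r_-s}\}}{\theta(r_+-r_-)}.$$
Hence $k_t'=\mathcal G_t*h'$ and $k_t''=\mathcal G_t'*h'$ are $O(e^{-3|s|/4})$, uniformly in $t$. Finally,
$$(1+t+A)k_t=h+e_t,\qquad e_t=(\tau-\theta)(k_t'-k_t'').$$
The bound on $e_t$ follows from (4.1). Apply $(1+t+A)^{-1}$ and integrate in $t$ to obtain the formula. Taking its mean gives the last claim. ∎

**Lemma 5.** *Let $G\in L^2(\bar\pi)$ and $g=\lambda(\lambda-\mathcal T)^{-1}G$. Then*
$$\big|\langle Kh-S_\theta^{1/2}h,G\rangle\big|\lesssim\varepsilon(1+\lambda^{-1})(Z_E\mathcal D_E)^{1/2}+\frac\kappa dZ_E\,|\mu_E(G)|.$$

*Proof.* We split $h$ into an almost conserved part and an almost exact derivative. Define
$$\tilde h(i)=\mathbb E\,h(i+\gamma),\qquad F(i,z)=h(i+\theta z^2/2)-\tilde h(i),\qquad\phi=\tilde h(I).$$
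Then $h=\phi+F(I,z)$ and $Q\phi=S_\theta^{1/2}h$.

The function $F(i,\cdot)$ is even and has mean zero under $N(0,1/\theta)$. Hence
$$\Psi(i,z)=\theta e^{\theta z^2/2}\int_z^\infty F(i,t)e^{-\theta t^2/2}\,\mathrm dt$$
is bounded, is odd in $z$, and solves Stein's equation $-\theta^{-1}\partial_z\Psi+z\Psi=F$.

*These functions are weights.* We have $|\tilde h'(i)|\le\mathbb P(\gamma\ge|i|-1)\lesssim q(i)$. For $s=i+\theta t^2/2$, the difference $h(s)-h(i+\gamma)$ is at most $2$ in absolute value, and it vanishes unless $|s|\le1+\theta t^2/2+\gamma$. Therefore
$$|F(i,t)|+|\partial_iF(i,t)|\lesssim q(i+\theta t^2/2)\,e^{\theta t^2/8}.$$
For $z\ge0$, substitute $t^2=z^2+r^2$ in the definition of $\Psi$ and use $\mathrm dt\le\mathrm dr$. This gives
$$|\Psi(I,z)|+|\partial_i\Psi(I,z)|\lesssim q\,e^{\theta z^2/8}\int_0^\infty e^{-\theta r^2/4}\,\mathrm dr\lesssim q\,e^{z^2/6}.$$
By oddness the same holds for $z<0$. So $\tilde h'$, $F$, $\Psi$, $z\partial_i\Psi$ and $\partial_z\Psi$, evaluated at $(I,z)$, are all weights.

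*The decomposition.* Put $\psi=\Psi(I,z)/(1+\rho)$. Using $\dot z=(\rho-J)/\theta$, $-2z_-=z-|z|$ and Stein's equation, we find that $F=\mathcal T^\dagger\psi+r_1+r_2$, where
$$r_1=\frac{\rho|z|\Psi}{1+\rho},\qquad r_2=\frac1{1+\rho}\Big[F-J\big(\theta^{-1}\partial_z\Psi-z\partial_i\Psi\big)-\frac{\dot\rho\,\Psi}{1+\rho}\Big].$$
Since $\langle Kh,G\rangle=\langle h,g\rangle$, we obtain
$$\begin{aligned}\langle Kh-S_\theta^{1/2}h,G\rangle={}&\langle\phi,g-G\rangle+\langle\psi,\mathcal Tg\rangle+\langle r_1,g\rangle\\&+\langle r_2,g-\mu_E(G)\rangle+\mu_E(G)\,\pi(r_2).\end{aligned}$$

*First term.* The function $\mathcal T^\dagger\phi=-\tilde h'(I)zJ$ changes sign under $v\mapsto-v$, so it is orthogonal to $G$. Thus
$$\langle\phi,g-G\rangle=\lambda^{-1}\langle\phi,\mathcal Tg\rangle=\lambda^{-1}\langle\mathcal T^\dagger\phi,g-G\rangle .$$
By Lemma 2(iii) with $X=\eta=1$, this is $O\big(\lambda^{-1}\varepsilon(Z_E\mathcal D_E)^{1/2}\big)$.

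*Second, third and fourth terms.* Lemma 1 with $\eta=1$, together with $Q\dot\rho^2\le\kappa^2$, shows that the functions
$$\frac1{\sqrt{1+\rho}},\qquad\frac1{1+\rho},\qquad\frac J{1+\rho},\qquad\frac{\dot\rho}{1+\rho}$$
all have $\|\cdot\|_\mu\lesssim\varepsilon$. Lemma 2(i) then bounds $\langle\psi,\mathcal Tg\rangle$ and $\langle r_2,g-G\rangle$ by $C\varepsilon(Z_E\mathcal D_E)^{1/2}$. As $r_1$ is odd, Lemma 2(ii) gives the same bound for $\langle r_1,g\rangle$. By the Cauchy–Schwarz inequality and Proposition 6,
$$|\langle r_2,G-\mu_E(G)\rangle|\lesssim\varepsilon Z_E\operatorname{Var}_{\mu_E}(G)^{1/2}\lesssim\varepsilon(Z_E\mathcal D_E)^{1/2}.$$

*Last term.* Both $\mathcal T^\dagger\psi$ and $r_1$ are centred. Hence $\pi(r_2)=\bar\pi(h-S_\theta^{1/2}h)$, and Lemma 4 applies. ∎

### 4.3 Summing over the windows

**Proposition 7.** *For all $h\in\mathcal V$ and $G\in L^2(\bar\pi)$,*
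$$|\langle(K-S^{1/2})h,G\rangle|\lesssim\delta\,\mathcal E_S(h)^{1/2}\,\mathcal E_K(G)^{1/2}.$$

*Proof.* We may assume that $G$ is centred. Take $g$ as in Lemma 5. By Lemma A.2 and (3.4),
$$\|G\|^2\le(d+1)\mathcal E_S(G)\lesssim d\,\mathcal D.$$

Let $E$ range over the integers with $\varrho(E)\le L+1$. Define
$$h_E(u)=\int_{-\infty}^u(1-|t-E|)_+h'(t)\,\mathrm dt,\qquad\beta_E=\max_{[E-1,E+1]}|h'|,\qquad h_*=h-\sum_Eh_E .$$
We have $|h_*'|\le|h'|\mathbf 1_{\{\varrho>L\}}$. Lemma 3 gives $\operatorname{Var}(h_*)\le d\,\mathfrak a(h_*)\lesssim d^{-2}\mathfrak a(h)$, and so
$$|\langle(K-S^{1/2})h_*,G\rangle|\lesssim d^{-1}\mathfrak a(h)^{1/2}\|G\|.$$

Next, $\tau h''=-Ah-(1-\tau)h'$ and $\|Ah\|^2\le\mathfrak a(h)$. The Sobolev inequality on intervals of length two therefore gives
$$\sum_E\beta_E^2Z_E\lesssim\int_{\mathcal C_{1/8}}(h'^2+h''^2)\,w\lesssim\mathfrak a(h).$$
As $\sum_Eq(U-E)\lesssim1$, we also have
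$$\Big\|\sum_E\beta_E\,q(U-E)\Big\|^2\lesssim\mathfrak a(h),\qquad\sum_EZ_E\,\mu_E(G)^2\lesssim\|G\|^2 .$$

Apply Lemmas 4 and 5 to each $h_E/\beta_E$, with the temperature $\theta_E$ of its own window. Summing the errors of Lemma 4 before applying the resolvent gives
$$\Big\|\sum_E\big(S_{\theta_E}^{1/2}-S^{1/2}\big)h_E\Big\|\lesssim\frac\kappa d\,\mathfrak a(h)^{1/2}.$$
Summing the bounds of Lemma 5 by the Cauchy–Schwarz inequality, we conclude that
$$|\langle(K-S^{1/2})h,G\rangle|\lesssim\mathfrak a(h)^{1/2}\Big[\varepsilon(1+\lambda^{-1})\mathcal D^{1/2}+\frac\kappa d\|G\|\Big]\lesssim\varepsilon(1+\lambda^{-1})\big(\mathfrak a(h)\,\mathcal D\big)^{1/2}.$$
It remains to use (3.14), the bound $\mathfrak a(h)\le2\mathcal E_S(h)$, and $(1+\lambda^{-1})\sqrt{1+\lambda^2}\le2\Lambda$. ∎

### 4.4 Proof of Theorem 2

Taking $G=h$ in Proposition 7 and using $1-S^{1/2}\le1-S$ gives $\mathcal E_K\lesssim\mathcal E_S$ on $\mathcal V$. On the orthogonal complement $\mathcal V^\perp$ in $L^2(\bar\pi)$ we have $S\le(1+\Omega)^{-1}$, so there $\mathcal E_K\le\|\cdot\|^2\lesssim\mathcal E_S$. Both subspaces are invariant under $S$, and (iii) follows.

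Let $P$ be the orthogonal projection onto $\mathcal V$, and define
$$\widetilde K=PS^{1/2}+(1-P)K(1-P).$$
For $G=h+G'$ with $h\in\mathcal V$ and $G'\in\mathcal V^\perp$,
$$\langle(K-\widetilde K)G,G\rangle=\langle(K-S^{1/2})h,h+2G'\rangle,\qquad\mathcal E_{\widetilde K}(G)\ge\tfrac12\mathcal E_S(h)+\mathcal E_K(G').$$
Proposition 7 and (iii) now give
$$(1-C\delta)(1-\widetilde K)\le1-K\le(1+C\delta)(1-\widetilde K).\tag{4.2}$$
By Theorem 1,
$$0\le\widetilde K\le1-\frac c{1+\lambda^2}\quad\text{on }\mathcal V^\perp.\tag{4.3}$$

*Proof of (i).* For small $c_0$, (4.2) implies
$$|\langle(K-\widetilde K)F,G\rangle|\lesssim\delta\,\mathcal E_{\widetilde K}(F)^{1/2}\mathcal E_K(G)^{1/2}.$$
The spectral theorem gives $\mathcal E_K(K^jG)\le\|G\|^2/(j+1)$, and likewise for $\widetilde K$. From the identity $K^N-\widetilde K^N=\sum_{j<N}K^j(K-\widetilde K)\widetilde K^{N-1-j}$ we obtain
$$\|K^N-\widetilde K^N\|\lesssim\delta\sum_{j=0}^{N-1}\frac1{\sqrt{(j+1)(N-j)}}\lesssim\delta .$$
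The operator $\widetilde K^N-S^{N/2}$ vanishes on $\mathcal V$. On $\mathcal V^\perp$ it is a difference of two positive operators, each of norm at most $e^{-cN/(1+\lambda^2)}$. This proves (i).

*Proof of (ii).* For $\omega>0$,
$$1\le\frac1{1-(1+\omega)^{-1/2}}-\frac2\omega\le\frac32 .$$
Also $0\le\Theta(f)-\langle Pf,A^{-1}Pf\rangle\le\|f\|^2/\Omega$. With (4.3), these bounds give
$$\langle f,(1-\widetilde K)^{-1}f\rangle=2\Theta(f)+O(1+\lambda^2)\|f\|^2 .$$
Invert (4.2) on $L_0^2(\bar\pi)$ and use $\langle f,(1-K)^{-1}f\rangle=\|f\|^2+\lambda\sigma^2(f)/2$ from Lemma A.1. ∎

## 5 Proofs of Corollaries 3 and 4 and Proposition 5

### 5.1 Proof of Corollary 3

Take $\mathcal V_j$ from Lemma A.3. If $f\perp\mathcal V_j$, then $\Theta(f)\lesssim(d/j)\|f\|^2$, and (2.2) gives the upper bound.

For the converse, put $\alpha^2=\kappa(j+2)/d$. We may assume $\alpha\le\frac12$, since otherwise the claim is trivial for small $c$. As $\tau'\le2\kappa/d$, the interval $\mathcal C_\alpha$ has length at least $\alpha d/\kappa=(j+2)/\alpha$. It therefore carries $j+2$ tent functions with disjoint supports of length $1/\alpha$.

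On each support, $w$ and $\nu$ are comparable to the same constant. Theorem 2(iii) shows that on the span of these functions
$$\mathcal E_K(f)\lesssim\mathcal E_S(f)\le\mathfrak a(f)\lesssim\alpha^2\|f\|^2.$$
The span contains a centred unit vector $f$ orthogonal to the given subspace. For this vector,
$$1+\lambda\sigma^2(f)/2=\langle f,(1-K)^{-1}f\rangle\ge1/\mathcal E_K(f)\gtrsim\alpha^{-2}.\qquad∎$$

### 5.2 Proof of Corollary 4

By (2.2), it suffices to show that $\sum_i\Theta(f_i)\lesssim dB^2$. Let $r(u)=\min\{\int_0^u\nu,\int_u^\infty\nu\}$. Duality in $\mathbb R^l$ and Hölder's inequality give
$$\sum_i\bar\pi(f_i\mathbf 1_{\{U\le u\}})^2\le B^2r(u)^{3/2}.$$

By Lemma A.2, the density $w$ is log-concave and its variance is $\operatorname{Var}(U)+1\le d+1$. Bobkov's isoperimetric inequality on the line [7] gives $\min\{\int_0^uw,\int_u^\infty w\}\lesssim\sqrt d\,w(u)$. Since $\nu=w+w'$, it follows that $r\lesssim\sqrt d\,w$.

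The variance bound and the Cauchy–Schwarz inequality also give $\int\sqrt w\lesssim d^{1/4}$. Hence $\sum_i\Theta(f_i)\lesssim B^2d^{3/4}\int\sqrt w\lesssim dB^2$. ∎

### 5.3 Proof of Proposition 5

For $\eta\in C_c^1(0,\infty)$ put
$$\vartheta=y^2/d,\qquad X=-\vartheta\,\eta'(U)-(1-\vartheta)\,\eta(U).$$
By Lemma A.2, $\Pi\vartheta=\tau(U)$, so $\Pi X=F_\eta$ in the notation of (A.1).

Given the direction of $x$, the variable $t=\log|x|$ has potential $\Phi=U-td$. Its derivatives in $t$ are
$$\Phi'=y^2-d,\qquad\Phi''=y^2+(x,Hx)\le2\kappa y^2.$$
With $Y=\eta(U)/d$ we have $X=\Phi'Y-\partial_tY$. Hence $RX=0$, and the one-dimensional case of (3.5) gives
$$\|X\|^2\le\|\vartheta\,\eta'(U)\|^2+\frac{2\kappa}d\int\eta^2w .$$
Since $U\le y^2\le2\kappa U$, we have $\vartheta\le2\kappa\tau(U)$ and so $\Pi\vartheta^2\le2\kappa\tau^2$. By (A.1) and $\tau'\ge1/d$, it follows that $\|X\|^2\le2\kappa\|F_\eta\|^2$.

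Now let $G=RG$ be centred. Then
$$\langle\Pi G,F_\eta\rangle=\langle\Pi G-G,X\rangle\le\sqrt{2\kappa}\,\|G-\Pi G\|\,\|F_\eta\| .$$
The functions $F_\eta$ are dense in $L_0^2(\nu)$, so
$$\|G\|^2\le(1+2\kappa)\|G-\Pi G\|^2\le3\kappa\,\mathcal E_S(G).$$
The result follows from (2.1). ∎

## Appendix A. Auxiliary results

BPS without refreshment is non-explosive and leaves $\pi$ invariant [8]. We regard $\mathcal T$ as the generator of its contraction semigroup on $L^2(\pi)$.

**Lemma A.1.** *The relations (3.3) hold for $g\in\operatorname{Dom}(\mathcal T)$ whenever $\phi,\mathcal T^\dagger\phi\in L^2(\pi)$ and $\phi$ is $C^1$. If $d\ge2$, it suffices that $\phi$ be $C^1$ on $\{x\ne0\}$. The operator $K$ is self-adjoint with $0\le K\le1$, and*
$$\langle f,(1-K)^{-1}f\rangle=\|f\|^2+\lambda\sigma^2(f)/2,\qquad f\in L_0^2(\bar\pi).$$

*Proof.* We first check that $C_c^\infty$ is a core. Suppose that $k\in L^2(\pi)$ is orthogonal to $(1-\mathcal T)C_c^\infty$. Then $k=\mathcal T^\dagger k$ weakly, so $\dot k\in L^2_{\rm loc}$. The chain rule along lines gives $2k^2\le\mathcal T^\dagger(k^2)$.

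Test this against a smooth cutoff $\chi=\chi_0(|x|/r)\chi_0(|v|/r')$ to get $2\pi(k^2\chi)\le\pi(k^2\dot\chi)$. Letting $r\to\infty$ and then $r'\to\infty$ shows that $k=0$.

For $g\in C_c^\infty$, both relations in (3.3) hold with equality, by integration by parts along lines. When $d\ge2$, almost every line avoids the origin. The general case follows from the core property and Fatou's lemma.

Let $\mathfrak F$ be the velocity flip. On the core $\mathcal T^\dagger=\mathfrak F\mathcal T\mathfrak F$, so the form $\langle\mathcal Tg,\mathfrak Fg'\rangle$ is symmetric on $\operatorname{Dom}(\mathcal T)$. Let $g,g'$ be the images of $G,G'$ under $\lambda(\lambda-\mathcal T)^{-1}$. Then
$$\langle G,KG'\rangle=\langle g-\lambda^{-1}\mathcal Tg,\mathfrak Fg'\rangle$$
is symmetric in $G,G'$. Moreover, $\langle G,KG\rangle=\langle g-\lambda^{-1}\mathcal Tg,g\rangle\ge0$.

Finally, $g=(-\mathcal A)^{-1}f$ satisfies $(\lambda-\mathcal T)g=f+\lambda Qg$. Hence $(1-K)(f+\lambda Qg)=f$, which gives the last identity. ∎

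Let $V(u)$ be the volume of $\{U\le u\}$. With a common normalising constant, $w\propto e^{-u}V$ and $\nu\propto e^{-u}V'$. Thus
$$\nu=w+w',\qquad\tau:=w/\nu=V/V',\qquad w'/w=1/\tau-1.$$
Let $A$ be the self-adjoint operator on $L^2(\nu)$ associated with the form $\mathfrak a(k)=\int k'^2w$ on its maximal domain. That $S$ is governed by $V$ and has spectral gap at least $1/(d+1)$ is known; see [15]. We include proofs of the facts we use.

**Lemma A.2.**

(i) *We have $\Pi(y^2)=d\,\tau(U)$, the density $w$ is log-concave, and $\tau'\ge1/d$. If $d\ge2\kappa$, then $\tau'\le2\kappa/d$.*

(ii) *We have $\operatorname{Var}_\nu(k)\le d\,\mathfrak a(k)$.*

(iii) *We have $S=(1+A)^{-1}\Pi$. For centred $f$, $\Theta(f)=\langle\Pi f,A^{-1}\Pi f\rangle$. In particular, $\langle f,(1-S)^{-1}f\rangle=\|f\|^2+\Theta(f)$ on $L_0^2(\bar\pi)$.*

*Proof.* (i) For a unit vector $\hat x$, let $r(u,\hat x)$ solve $U(r\hat x)=u$. Then
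$$\partial_u\log r=y^{-2},\qquad\partial_u(y^2)=1+(x,Hx)/y^2\le2\kappa.$$
Integrating over $\hat x$ gives
$$V=\frac1d\int r^d,\qquad V'=\int r^dy^{-2},\qquad V''\ge(d-2\kappa)\int r^dy^{-4}.$$
The law of $\hat x$ given $U=u$ has density proportional to $r^dy^{-2}$, which gives the first claim.

By the Brunn–Minkowski inequality, $V^{1/d}$ is concave. So $w$ is log-concave and $\tau'=1-VV''/V'^2\ge1/d$. If $d\ge2\kappa$, the Cauchy–Schwarz inequality gives $VV''\ge(1-2\kappa/d)V'^2$.

(ii) For $\eta\in C_c^1(0,\infty)$ put $F_\eta=-(w\eta)'/\nu=-\tau\eta'-(1-\tau)\eta$. Integration by parts gives
$$\int F_\eta^2\,\nu=\int\tau^2\eta'^2\,\nu+\int\tau'\eta^2\,w.\tag{A.1}$$
A function orthogonal to every $F_\eta$ has zero weak derivative, so the $F_\eta$ are dense in $L_0^2(\nu)$. The claim follows from
$$\int kF_\eta\,\nu=\int k'\eta\,w\le\sqrt{d\,\mathfrak a(k)}\,\|F_\eta\|.$$

(iii) Suppose that $k\in C^2(0,\infty)$, that $k$ and $k'$ are bounded, and that $-\tau k''-(1-\tau)k'\in L^2(\nu)$. Then this last expression equals $Ak$. Indeed, $w$ vanishes at $0$ and $\infty$, so we can integrate by parts against bounded functions, which are dense in the form domain.

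For bounded continuous $F$, the function $k=SF$ is given by
$$k(u)=\int_u^\infty e^{u-E}\bar F(E)\,\mathrm dE,\qquad\bar F(E)=\frac1{V(E)}\int_0^EFV'.$$
Thus $k-k'=\bar F$ and $\bar F+\tau\bar F'=F$, which together give $(1+A)k=F$.

For centred $F\in L^2(\nu)$, the function $k=A^{-1}F$ satisfies $w(u)k'(u)=-\int_0^uF\nu$. Hence $\langle F,A^{-1}F\rangle=\mathfrak a(k)=\Theta(F)$. ∎

**Lemma A.3.** *Let $0<\alpha\le\frac12$ and write $\mathcal C_\alpha=[u_-,u_+]$. For $k$ in the form domain,*
$$\|k\|^2\lesssim\int_{\mathcal C_\alpha}k^2w+\frac{(k^2w)(u_-)+(k^2w)(u_+)}\alpha+\frac{\mathfrak a(k)}{\alpha^2}.\tag{A.2}$$
*There is a universal $c_1>0$ such that, for $1\le j\le d$, the spectral subspace $\mathcal V_j$ of $A$ for $[0,c_1j/d]$ has dimension at most $j$.*

*Proof.* By truncation we may take $k$ bounded. On $[u_+,\infty)$ we have $\alpha w\le-w'$, so
$$\alpha\int_{u_+}^\infty k^2w\le(k^2w)(u_+)+2\int_{u_+}^\infty kk'w .$$
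The analogous inequality holds on $(0,u_-]$. Now (A.2) follows from Young's inequality and
$$\int k^2\nu=\int(k^2-2kk')w\le2\int k^2w+\mathfrak a(k).$$

Take $\alpha=\frac12\sqrt{j/d}$. Since $\tau'\ge1/d$, the length of $\mathcal C_\alpha$ is at most $3\alpha d\le j/\alpha$. Divide it into $j$ equal cells. On each cell, $w$ varies by a factor of at most $e$.

If $k$ vanishes at the $j$ midpoints, then on each cell $\max k^2w\lesssim\alpha^{-1}\int_{\rm cell}k'^2w$. By (A.2), $\|k\|^2\lesssim(d/j)\,\mathfrak a(k)$ for all such $k$. These functions form a subspace of codimension $j$ in the form domain, and the min–max principle concludes the proof. ∎
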